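\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,graphicx,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}

\begin{document}
\title{Compression and Data Similarity in the $p$-th Mean: Distributed Variational Inequalities down to the Critical Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Compression and Data Similarity in the $p$-th Mean}
\institute{}
\maketitle

\begin{abstract}
Many equilibrium and learning problems are variational inequalities whose operator is spread over $M$ devices. In the $\mu$-strongly monotone case, the best known combinations of compression and data similarity transmit $O((1+\rho)\log\frac1\varepsilon)$ vectors per device. Here $\rho=\delta/(\sqrt M\mu)$, and $\delta$ bounds the largest or the mean-square disagreement between devices. We show that it suffices to bound the $p$-th mean of the disagreement over devices and coordinates, for any $p>2/3$. This quantity can be smaller by a power of $M$, and the devices that disagree may change from point to point. We also sharpen the estimate to $O(1+\log\frac1\varepsilon/\log(1+\frac1\rho))$, which is an improvement even under the usual assumptions. A lower bound for arbitrary interactive protocols has the same order and shows that the exponent $2/3$ cannot be lowered.
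\end{abstract}

\section{Introduction}

Variational inequalities give a common language to minimization, saddle point problems and games. In machine learning the operator is usually an average of terms stored on different devices. The distributed \texttt{Extra Gradient} method \cite{Kor} then makes every device upload full vectors at every step, and these uploads often dominate the running time.

One can shorten the messages \cite{MASHA}, or exploit the fact that the local operators resemble each other \cite{SMMDS}. Beznosikov and Gasnikov \cite{BG} did both. Their \texttt{Optimistic MASHA} sends $O(\frac1M+\gamma)$ vectors per device per iteration, and their main theorem bounds its number of iterations by
\begin{equation}\label{eq:old}
O\left(\left[\frac1\gamma+\frac L\mu+\frac{\delta}{\sqrt\gamma\,\mu}\right]\log\frac1\varepsilon\right).
\end{equation}
The \texttt{Three Pillars} algorithm \cite{BTG} later removed $L$ by local steps on a server that holds data, and replaced $\delta$ by a mean-square constant. \texttt{SVOGS} \cite{ZYL} reached the same volume in fewer rounds. Both papers give matching lower bounds for restricted classes of methods.

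\paragraph{}\hspace{-0.2cm}\textbf{Our contribution and related works.}
We propose \texttt{Multilevel MASHA} and improve these results as follows (see Table~\ref{tab}).
\begin{itemize}
\item The similarity constant becomes a $p$-th mean $\delta_p$, for any $p>2/3$. The value $p=2/3$ costs a factor $\log^{3/2}M$. The gain over the mean-square bound can be a factor of $M$, up to logarithms.
\item For highly similar data, the factor $\log\frac1\varepsilon$ is divided by a second logarithm. This holds already under the assumptions of \cite{BG}.
\item We prove a lower bound of the same order, with no restriction on local computations or on how messages are formed. It also shows that our estimate is false for every $p<2/3$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Transmitted vectors per device, with $O(\cdot)$ omitted. {\em Notation:} $\delta$, $\delta_2$, $\delta_p$ = uniform, mean-square and $p$-th mean similarity constants, $\delta_p\le\delta_2\le\sqrt2\delta$; $p\in(2/3,1]$ is fixed; $L_0=L$ for a server without data, and $L_0\le\delta$ for a server that holds $F_1$. The second row is \eqref{eq:old} with $\gamma=1/M$, divided by $M$.}
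\label{tab}
\renewcommand{\arraystretch}{1.8}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Method}&\textbf{Reference}&\textbf{Data on server}&\textbf{Amount of information}\\\hline
\texttt{Extra Gradient}&\cite{Kor}&no&$\frac L\mu\log\frac1\varepsilon$\\\hline
\texttt{Optimistic MASHA}&\cite{BG}&no&$\big[1+\frac L{M\mu}+\frac\delta{\sqrt M\mu}\big]\log\frac1\varepsilon$\\\hline
\texttt{SVOGS}&\cite{ZYL}&yes&$\big[1+\frac\delta{\sqrt M\mu}\big]\log\frac1\varepsilon$\\\hline
\texttt{Three Pillars}&\cite{BTG}&yes&$\big[1+\frac{\delta_2}{\sqrt M\mu}\big]\log\frac1\varepsilon$\\\hline
\texttt{Multilevel MASHA}&This work&optional&$1+\frac{\log(1/\varepsilon)}{\log(1+1/\rho)}$, \ $\rho=\frac{L_0}{M\mu}+\frac{\delta_p}{\sqrt M\mu}$\\\hline
\end{tabular}}
\end{table}

For finite sums with unequal Lipschitz constants, Diakonikolas \cite{Dia} obtained a complexity governed by their $\ell_{1/2}$ quasi-norm, by refreshing different components at different rates. Those rates are fixed in advance, whereas we do not assume that any particular device is better than another. A second logarithm of the above kind was discovered for finite-sum minimization by Hannah et al.\ \cite{HLOY}.

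Several ingredients of our method are known: negative momentum \cite{AM}, the hybrid proximal extragradient step \cite{SS}, nested reference points \cite{ZXG}, uploads triggered by large changes \cite{LAG}, and sampling in proportion to magnitude \cite{WWLZ,CJST}. What is new is the coupling of thresholds, refresh rates and momentum weights across levels.

Unconditional communication lower bounds for optimization were given in \cite{TL,KA}; they do not grow with the condition number. Our hard problem has a geometrically decaying solution, as in the round lower bounds of \cite{AS}. We reveal it step by step, in the manner of pointer-chasing arguments \cite{NW}.

\section{Problem setup and assumptions}

\subsection{Variational inequality}

Let $g:\R^d\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. We look for $z^*$ such that
\begin{equation}\label{eq:VI}
\langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge0\quad\forall z\in\R^d,\qquad F=\frac1M\sum_{m=1}^MF_m .
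\end{equation}
Equivalently, $-F(z^*)\in\partial g(z^*)$. Device $m$ holds $F_m:\R^d\to\R^d$ and communicates with a server. As in \cite{BG,BTG}, only uploads are charged. The \emph{load} of a method is the total number of uploaded coordinates divided by $Md$, that is, the average number of full vectors per device.

\subsection{Examples}

\textbf{Example 1 [Minimization].} For a smooth convex $f$, the choice $F=\nabla f$ turns \eqref{eq:VI} into the optimality condition for $\min_z f(z)+g(z)$.

\noindent\textbf{Example 2 [Saddle point problems].} For a smooth convex-concave $f$, the problem $\min_x\max_y f(x,y)+g_1(x)-g_2(y)$ corresponds to $F=(\nabla_xf,-\nabla_yf)$ and $g=g_1+g_2$. Our lower bound uses regularized bilinear problems of this type.

\subsection{Assumptions}

\begin{assumption}[Lipschitzness]\label{as:L}
$F$ is $L$-Lipschitz. The server knows an operator $F_0$ such that $F-F_0$ is $L_0$-Lipschitz.
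\end{assumption}
The second sentence is no restriction: $F_0=0$ and $L_0=L$ give the setting of \cite{BG}. The setting of \cite{BTG,ZYL} is $F_0=F_1$.

\begin{assumption}[Strong monotonicity]\label{as:mu}
There is $\mu>0$ with $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$.
\end{assumption}

Write $D_{mi}(u,v)=F_m(u)-F_m(v)-F_i(u)+F_i(v)$, and let $[\cdot]_j$ denote the $j$-th coordinate.

\begin{assumption}[Relatedness in the $p$-th mean]\label{as:p}
There is $\delta_p>0$ such that, for all $u,v$,
\[
\frac1{M^2d}\sum_{m,i=1}^M\sum_{j=1}^d\big|\sqrt d\,[D_{mi}(u,v)]_j\big|^p\le\delta_p^p\,\|u-v\|^p .
\]
\end{assumption}

For $p=2$ this reads $M^{-2}\sum_{m,i}\|D_{mi}\|^2\le\delta_2^2\|u-v\|^2$, which follows from the assumption of \cite{BTG} with the same constant. The assumption of \cite{BG} is that
\begin{equation}\label{eq:unif}
F_m-F\ \text{ is $\delta$-Lipschitz for every } m .
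\end{equation}
By the identity $M^{-2}\sum_{m,i}\|a_m-a_i\|^2=\frac2M\sum_m\|a_m-\bar a\|^2$ and the power mean inequality, the best constants satisfy
\[
\delta_p\le\delta_2\le\sqrt2\,\delta\qquad(0<p\le2).
\]
The first inequality is far from an equality when few devices, or few coordinates, disagree at a time.

\noindent\textbf{Example 3 [Moving outliers].} Take any $F$ and split the devices into $q\ge2$ equal groups. Let $B_j(z)=\Delta\max\{0,1-\|z-c_j\|\}\,e$, where $e$ is a unit vector and $c_1,\dots,c_q$ are at mutual distance at least $2$. Give the devices of group $j$ the operator $F+B_j-\frac1q\sum_{i}B_i$. Every $F_m-F$ has the same Lipschitz constant, so these constants offer nothing to importance sampling. For any pair $u,v$, at most two of the $B_j$ change. Hence
\begin{equation}\label{eq:ex}
\delta\ge\Delta/2,\qquad\delta_2\ge\Delta/\sqrt q,\qquad\delta_p\le2\Delta(4/q)^{1/p}.
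\end{equation}

\section{Main part}

Fix $p\in[2/3,1]$; larger $p$ are covered by $\delta_1\le\delta_p$. Let $\gamma\in[1/M,1]$, and let $n$ be the smallest positive integer with $4^{-n}\le\gamma$. For $0\le\ell\le n$ put
\begin{equation}\label{eq:par}
\Gamma=\sum_{i=0}^{n-1}2^{(3p-2)i},\quad a_\ell=\frac{2^{(3p-2)\ell}}\Gamma,\quad\alpha_\ell=4^{-\ell}a_\ell,\quad\tau=\delta_p\Big(\frac\Gamma\gamma\Big)^{1/p}.
\end{equation}
Let $\alpha=\sum_{\ell=1}^n\alpha_\ell$. Since $a_{\ell-1}\le a_\ell\le2a_{\ell-1}$, we have
\begin{equation}\label{eq:weights}
\sum_{\ell=0}^{n-1}a_\ell=1,\qquad\sum_{\ell=1}^na_\ell\le2,\qquad\alpha\le\frac12,\qquad\alpha_{\ell-1}\le4\alpha_\ell .
\end{equation}

\begin{algorithm}[h]
\caption{\texttt{Multilevel MASHA}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} stepsize $\eta$, stage length $K$, number of stages $T$, initial point $v^0$
\For{$t=0,\dots,T-1$}
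\State $z^0=w_1^0=\dots=w_n^0=v^t$; the server collects $F(v^t)$; all records are empty
\For{$k=0,\dots,K-1$}
\State $x^k=(1-\alpha)z^k+\sum_{\ell=1}^n\alpha_\ell w_\ell^k$, \quad $G^k=\textsc{Estimate}(x^k)$
\State The server finds $u^k$ and $\xi^k\in\partial g(u^k)$ with\label{line:local}
\Statex \hspace{1.4cm}$\|u^k-x^k+\eta(G^k+F_0(u^k)-F_0(x^k)+\xi^k)\|\le\frac18\|u^k-x^k\|$
\State $\tilde G^k=\textsc{Estimate}(u^k)$
\State $e^k=u^k-x^k+\eta(\tilde G^k+\xi^k)$, \quad $z^{k+1}=u^k-e^k/(1-\alpha)$
\State Draw $b_k$ uniformly from $[0,1]$
\State For $1\le\ell\le n$: $w_\ell^{k+1}=u^k$ if $b_k\le4^{-\ell}$, and $w_\ell^{k+1}=w_\ell^k$ otherwise
\State For $1\le\ell<n$ with $b_k\le4^{-\ell}$: rebuild the level-$\ell$ record for $(w_\ell^{k+1},w_{\ell+1}^{k+1})$
\State If $b_k\le4^{-n}$, the server collects $F(w_n^{k+1})$
\EndFor
\State $v^{t+1}=\frac1K\sum_{k=0}^{K-1}u^k$
\EndFor
\Function{Estimate}{$y$}
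\State Build a new level-$0$ record for $(y,w_1^k)$
\State \Return $F(w_n^k)$ plus one fresh reading of each record of levels $0,\dots,n-1$
\EndFunction
\end{algorithmic}
\end{algorithm}

The method keeps $n$ reference points, and $w_\ell$ is refreshed once in $4^\ell$ iterations on average. All points are broadcast. With $w_0=y$, the estimator follows the identity
\[
F(y)=F(w_n)+\sum_{\ell=0}^{n-1}[F(w_\ell)-F(w_{\ell+1})].
\]
Each difference is represented by a record, defined next. A refresh of $w_{\ell+1}$ implies a refresh of $w_\ell$, so the records always refer to the current points.

\begin{definition}[Threshold record]\label{def:rec}
A \emph{level-$\ell$ record} for $(u,v)$ uses the threshold $\vartheta=8^{-\ell}\tau\|u-v\|/\sqrt d$.

\noindent$\bullet$ \textbf{Building.} A uniformly random device $i$ uploads $c=F_i(u)-F_i(v)$, and the server broadcasts $c$. Each device $m$ computes $D_m=F_m(u)-F_m(v)-c$ and uploads the coordinates whose absolute value exceeds $\vartheta$. It keeps the vector $r_m$ obtained from $D_m$ by zeroing these coordinates.

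\noindent$\bullet$ \textbf{Reading.} Independently for all $m$ and $j$, let $[Q_m]_j=4^\ell\vartheta\,\mathrm{sign}[r_m]_j$ with probability $4^{-\ell}|[r_m]_j|/\vartheta$, and $[Q_m]_j=0$ otherwise. The nonzero coordinates are uploaded. The result is $c+\frac1M\sum_m(D_m-r_m+Q_m)$.

\noindent If $u=v$, the record is empty: nothing is sent and its readings are zero.
\end{definition}

Thus a device decides for itself which of its coordinates are currently atypical. Large disagreements are sent once and then cause no variance, while small ones are sampled at each reading. Each coordinate is sent with its index, which at most doubles the count of transmitted numbers.

If $F_0=0$, line~\ref{line:local} is satisfied by $u^k=\mathrm{prox}_{\eta g}(x^k-\eta G^k)$. In general, for $\eta L_0\le\frac18$, it asks for an approximate solution of a variational inequality with a Lipschitz, $\frac78$-strongly monotone operator known to the server. Such a solution exists, and finding it needs no communication.

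We start with the properties of a single record.

\begin{lemma}\label{lem:rec}
Let Assumption~\ref{as:p} hold, and let a level-$\ell$ record be built for a fixed pair $(u,v)$. The record determines a number $\phi\ge0$, with $\E\phi\le4^\ell\gamma a_\ell$, such that building has load at most $\frac1M+\phi$. Given the record, a reading has mean $F(u)-F(v)$, expected load at most $4^{-\ell}\phi$, and variance at most $16^{-\ell}\tau^2\phi\|u-v\|^2/M$.
\end{lemma}

The main theorem uses the factor
\[
C_p=\min\Big\{1+\ln M,\ \frac2{3p-2}\Big\}^{3/2},
\]
which is bounded independently of $M$ for every $p>2/3$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:L}--\ref{as:p} hold with $p\in[2/3,1]$. Let $\gamma\in[1/M,1]$ and $\varepsilon\in(0,\frac12]$. Run Algorithm~\ref{alg} with
\[
\eta=\min\Big\{\frac1{8L_0},\frac{\gamma\sqrt M}{16C_p\delta_p}\Big\},\quad K=\Big\lceil\frac2\gamma+\frac3{\eta\mu}\Big\rceil,\quad T=\Big\lceil\frac{\ln(1/\varepsilon)}{\ln(2+\eta\mu/\gamma)}\Big\rceil .
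\]
Then $\E\|v^T-z^*\|^2\le\varepsilon\|v^0-z^*\|^2$. The number of iterations is
\[
KT=O\left(\left[\frac1\gamma+\frac{L_0}\mu+\frac{C_p\delta_p}{\gamma\sqrt M\,\mu}\right]T\right),
\]
and the expected load is at most $10\gamma KT$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:upper}. We now choose $\gamma$.

\begin{corollary}\label{cor}
With $\gamma=1/M$, the expected load in Theorem~\ref{th:main} is
\[
O\left(1+\frac{\log(1/\varepsilon)}{\log(1+1/\rho)}\right),\qquad\rho=\frac{L_0}{M\mu}+\frac{C_p\delta_p}{\sqrt M\mu}.
\]
In particular, it is $O((1+\rho)\log\frac1\varepsilon)$.
\end{corollary}
\begin{proof}
We have $\gamma/(\eta\mu)\le16\rho$, so $\gamma K=O(1+\rho)$. For $\rho\le1$ use $\ln(2+\frac1{16\rho})=\Omega(\ln(1+\frac1\rho))$. For $\rho\ge1$ use $T=O(\ln\frac1\varepsilon)$ and $\ln(1+\frac1\rho)=\Theta(\frac1\rho)$.\qed
\end{proof}

\textbf{Discussion of the results in terms of compression.} Assume only \eqref{eq:unif}, and take $p=1$, $\delta_p=2\delta$ and $F_0=0$. Then the load bound holds for each device separately (Remark~\ref{rem}). At the same order of load per iteration, Theorem~\ref{th:main} divides the last term of \eqref{eq:old} by $\sqrt{\gamma M}\ge1$, a gain that \cite{ZYL} obtains by minibatching. It also replaces $\log\frac1\varepsilon$ by $T$.

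For instance, if $\rho\le M^{-a}$ and $\varepsilon=M^{-b}$ with fixed $a,b>0$, a device sends $O(1)$ vectors, while every earlier entry of Table~\ref{tab} is at least of order $\log M$. So the summand $1\cdot\log\frac1\varepsilon$ in the lower bounds stated in \cite{BTG,ZYL} does not extend to general methods. With $F_0=F_1$ we have $L_0\le\delta$, and $L$ disappears as in those papers.

\textbf{Discussion of the results in terms of data similarity.} Consider Example~3 with $p=2/3$, and use \eqref{eq:ex}. First let $\Delta=L$ and $q=M^{1/3}$, so that there is no useful similarity in the sense of \eqref{eq:unif}. The bounds of \cite{BG} and \cite{BTG} contain terms of order $L/(M^{1/2}\mu)$ and $L/(M^{2/3}\mu)$, respectively. Corollary~\ref{cor} gives $\rho=\tilde O(L/(M\mu))$, with neither server data nor local steps.

Next let $q=M$, and let the server hold the common part $F_0=F-\frac1q\sum_iB_i$, so that $L_0=\Delta/M$. Then $\rho=\tilde O(\Delta/(M^2\mu))$, while $\delta_2/(\sqrt M\mu)\ge\Delta/(M\mu)$.

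\section{Lower bound}

In a \emph{protocol}, the devices write bits on a public board. Everybody knows $F_1$ and a shared random string. These and the board determine who writes next, when to stop, and the output $\hat z$. Each bit may also depend, in any measurable way, on the operator of its writer. Broadcasts and local computations are therefore free.

A \emph{message} is a maximal run of bits from one device. A message of $s$ bits has \emph{price} $\min\{1,s/d\}$: a vector is valued at one bit per coordinate, and no message costs more than one vector. To exclude sending whole matrices at price one, we allow at most $d^{3/2}$ bits in total. The load of a protocol on a class of problems is its largest expected total price, divided by $M$.

For $2\le N\le M-1$, let $\mathcal P(N,\Delta)$ consist of the problems with $g=0$, $\|z^*\|\le1$ and
\[
F_m(z)=\mu z+A_mz-b_m,\qquad A_m^\top=-A_m,\qquad\|b_m\|\le M(\mu+\Delta),
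\]
where $\|A_m\|\le\Delta$ for $2\le m\le N+1$, and $A_m=0$ otherwise.

\begin{theorem}\label{th:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix $M$, $N$, $\mu,\Delta>0$ and $0<\varepsilon\le\varepsilon_0$. For all sufficiently large even $d$, every protocol with $\E\|\hat z-z^*\|^2\le\varepsilon$ on $\mathcal P(N,\Delta)$ has load at least
\[
c\left(1+\frac NM\cdot\frac{\ln(1/\varepsilon)}{\ln\big(1+M\mu/(\sqrt N\Delta)\big)}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With $F_0=F_1$ and $p\le2$, the problems in $\mathcal P(N,\Delta)$ satisfy
\[
L_0\le\frac{N\Delta}M,\quad L\le\mu+\frac{N\Delta}M,\quad\delta\le2\Delta,\quad\delta_p\le2\Delta\min\Big\{1,\frac{2N}M\Big\}^{1/p}.
\]

\textbf{The rate.} Take $N=M-1$. For every fixed $p>2/3$, and also under \eqref{eq:unif}, the lower bound has the same order as Corollary~\ref{cor} with $F_0=F_1$, for all ratios $\Delta/\mu$.

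\textbf{The exponent.} Let $p<2/3$, $N=\lceil\sqrt M\rceil$ and $\Delta\ge M^2\mu$. The lower bound is at least $c\frac{N^{3/2}\Delta}{M^2\mu}\ln\frac1\varepsilon$. This exceeds $\big(1+\frac L{M\mu}+\frac{\delta_p}{\sqrt M\mu}\big)\ln\frac1\varepsilon$ by a positive power of $M$. Hence no protocol satisfies the estimate of Corollary~\ref{cor} with $p<2/3$, even up to logarithms of $M$.

Theorem~\ref{th:main} counts real numbers, as \cite{BG,BTG,ZYL} do, while Theorem~\ref{th:lower} counts bits. The comparison uses the usual convention that a number is one machine word; we do not analyze rounding errors. For the whole-vector variant of Remark~\ref{rem}, each message has price at most one whatever the word length.

\section{Conclusion}

Compression for distributed variational inequalities needs similarity only in the $p$-th mean, and $p=2/3$ is the threshold. Highly similar data also reduce the dependence on the accuracy. We do not know whether the factor $\log^{3/2}M$ at $p=2/3$ is necessary. Our method needs $\mu$, $L_0$ and $\delta_p$ as inputs, and the lower bound is asymptotic in $d$.

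\begin{thebibliography}{99}
\bibitem{AM} Alacaoglu, A., Malitsky, Y.: Stochastic variance reduction for variational inequality methods. COLT (2022)
\bibitem{AS} Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. NeurIPS (2015)
\bibitem{BG} Beznosikov, A., Gasnikov, A.: Compression and data similarity: combination of two techniques for communication-efficient solving of distributed variational inequalities. arXiv:2206.09446 (2022)
\bibitem{MASHA} Beznosikov, A., Richt\'arik, P., Diskin, M., Ryabinin, M., Gasnikov, A.: Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. arXiv:2110.03313 (2021)
\bibitem{SMMDS} Beznosikov, A., Scutari, G., Rogozin, A., Gasnikov, A.: Distributed saddle-point problems under data similarity. NeurIPS (2021)
\bibitem{BTG} Beznosikov, A., Tak\'a\v c, M., Gasnikov, A.: Similarity, compression and local steps: three pillars of efficient communications for distributed variational inequalities. arXiv:2302.07615 (2023)
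\bibitem{CJST} Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. NeurIPS (2019)
\bibitem{LAG} Chen, T., Giannakis, G., Sun, T., Yin, W.: LAG: lazily aggregated gradient for communication-efficient distributed learning. NeurIPS (2018)
\bibitem{Dia} Diakonikolas, J.: A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979 (2024)
\bibitem{HLOY} Hannah, R., Liu, Y., O'Connor, D., Yin, W.: Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786 (2018)
\bibitem{KA} Korhonen, J.H., Alistarh, D.: Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222 (2020)
\bibitem{Kor} Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 12 (1976)
\bibitem{Mec} Meckes, E.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
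\bibitem{NW} Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. 22 (1993)
\bibitem{SS} Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7 (1999)
\bibitem{TL} Tsitsiklis, J.N., Luo, Z.-Q.: Communication complexity of convex optimization. J. Complexity 3 (1987)
\bibitem{WWLZ} Wangni, J., Wang, J., Liu, J., Zhang, T.: Gradient sparsification for communication-efficient distributed optimization. NeurIPS (2018)
\bibitem{ZXG} Zhou, D., Xu, P., Gu, Q.: Stochastic nested variance reduction for nonconvex optimization. NeurIPS (2018)
\bibitem{ZYL} Zhou, Q., Ye, H., Luo, L.: Near-optimal distributed minimax optimization under the second-order similarity. arXiv:2405.16126 (2024)
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:upper}

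\begin{proof}[of Lemma~\ref{lem:rec}]
For $u=v$ take $\phi=0$. Otherwise put
\[
\phi=\frac1{Md}\sum_{m,j}\min\Big\{1,\frac{|[D_m]_j|}\vartheta\Big\}.
\]
We have $D_m=D_{mi}(u,v)$ with $i$ uniform, and $\min\{1,x\}\le x^p$ for $x\ge0$. Assumption~\ref{as:p} and \eqref{eq:par} give
\[
\E\phi\le(8^\ell\delta_p/\tau)^p=2^{3p\ell}\gamma/\Gamma=4^\ell\gamma a_\ell .
\]
Each coordinate above the threshold contributes $1$ to the sum defining $\phi$, and $c$ has load $1/M$. This gives the load of building. The other coordinates satisfy $\sum_{m,j}|[r_m]_j|/\vartheta\le Md\phi$, which gives the load of a reading.

Since $\E Q_m=r_m$, a reading has mean $c+\frac1M\sum_mD_m=F(u)-F(v)$. By independence, its variance is at most
\[
\frac1{M^2}\sum_{m,j}4^\ell\vartheta\,|[r_m]_j|\le\frac{4^\ell\vartheta^2d\,\phi}M=\frac{16^{-\ell}\tau^2\phi\,\|u-v\|^2}M .
\]
\qed
\end{proof}

In the next two lemmas we consider one stage with a fixed starting point. Define
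\[
V_k(y)=(1-\alpha)\|y-z^k\|^2+\sum_{\ell=1}^n\alpha_\ell\|y-w_\ell^k\|^2 .
\]
The weights sum to one and $x^k$ is the weighted mean of the points, so
\begin{equation}\label{eq:V}
V_k(y)=\|y-x^k\|^2+V_k(x^k).
\end{equation}

\begin{lemma}\label{lem:var}
Let $(y,G)$ be $(x^k,G^k)$ or $(u^k,\tilde G^k)$. Given everything that precedes the call of \textsc{Estimate}, the mean of $G$ is $F(y)$. Moreover,
\[
\E\|G-F(y)\|^2\le10\sigma^2\,\E V_k(y),\qquad\sigma=\frac{C_p\delta_p}{\gamma\sqrt M}.
\]
The expected load of one iteration is at most $9\gamma$.
\end{lemma}
\begin{proof}
Write $w_0=y$ and $w_\ell=w_\ell^k$. Given the past and the records, the readings are independent and their means telescope to $F(y)-F(w_n)$. This proves the first claim.

Let $\phi_\ell$ belong to the current level-$\ell$ record. Condition on all the refresh variables $b_0,\dots,b_{K-1}$. This fixes the moment when the record was built. Its pair $(w_\ell,w_{\ell+1})$ was determined before its random device was drawn. Hence
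\[
\E\phi_\ell\le4^\ell\gamma a_\ell,\qquad\E\big[\phi_\ell\|w_\ell-w_{\ell+1}\|^2\big]\le4^\ell\gamma a_\ell\,\E\|w_\ell-w_{\ell+1}\|^2 .
\]
Adding the variances and using \eqref{eq:weights}, we get
\begin{align*}
\E\|G-F(y)\|^2&\le\frac{\gamma\tau^2}M\,\E\sum_{\ell=0}^{n-1}\alpha_\ell\|w_\ell-w_{\ell+1}\|^2\\
&\le\frac{2\gamma\tau^2}M\,\E\sum_{\ell=1}^n(\alpha_{\ell-1}+\alpha_\ell)\|y-w_\ell\|^2\le\frac{10\gamma\tau^2}M\,\E V_k(y).
\end{align*}
Next we bound $\tau$. The choice of $n$ gives $2^{n-1}\le\gamma^{-1/2}$ and $n\le1+\ln M$. Also $1-2^{-x}\ge x/2$ on $[0,1]$. Summing the geometric series from its largest term gives
\[
\Gamma\le\min\Big\{n,\frac2{3p-2}\Big\}\,2^{(3p-2)(n-1)}\le C_p^{2/3}\gamma^{1-3p/2}.
\]
As $1/p\le3/2$ and $C_p\ge1$, this yields $\tau\le C_p\delta_p\gamma^{-3/2}$, that is, $\gamma\tau^2/M\le\sigma^2$.

Finally we count the load, using $1/M\le\gamma$. Each of the two calls spends at most $\frac1M+\gamma a_0\le2\gamma$ on the level-$0$ record and $\gamma\sum_{\ell<n}a_\ell=\gamma$ on readings. Rebuilding costs at most $\sum_{\ell=1}^{n-1}4^{-\ell}(\frac1M+4^\ell\gamma a_\ell)\le2\gamma$. Collecting $F(w_n^{k+1})$ costs $4^{-n}\le\gamma$.\qed
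\end{proof}

The main lemma uses the Lyapunov function
\[
\Psi^k=(1-\alpha)\|z^k-z^*\|^2+\sum_{\ell=1}^na_\ell\|w_\ell^k-z^*\|^2 .
\]

\begin{lemma}\label{lem:key}
If $\eta L_0\le\frac18$ and $\eta\sigma\le\frac1{16}$, then
\[
\E\Psi^{k+1}\le\E\Psi^k-2\eta\mu\,\E\|u^k-z^*\|^2 .
\]
\end{lemma}
\begin{proof}
We omit the index $k$ from $x,u,\xi,e,G,\tilde G$ and $V$. The update of $z$ gives
\begin{equation}\label{eq:exp}
(1-\alpha)\|z^{k+1}-z^*\|^2+\alpha\|u-z^*\|^2=\|u-z^*\|^2-2\langle e,u-z^*\rangle+\frac{\|e\|^2}{1-\alpha}.
\end{equation}
Given everything before the second call, $e$ has mean $u-x+\eta(F(u)+\xi)$. Since $-F(z^*)\in\partial g(z^*)$ and $\partial g$ is monotone, Assumption~\ref{as:mu} gives
\[
\langle F(u)+\xi,u-z^*\rangle\ge\mu\|u-z^*\|^2 .
\]
By \eqref{eq:V},
\[
\|u-z^*\|^2-2\langle u-x,u-z^*\rangle=\|x-z^*\|^2-\|u-x\|^2=V(z^*)-V(u).
\]
As $\alpha\le\frac12$, the expectation of \eqref{eq:exp} is at most
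\begin{equation}\label{eq:mid}
\E V(z^*)-2\eta\mu\,\E\|u-z^*\|^2-\E V(u)+2\E\|e\|^2 .
\end{equation}

Let $r$ be the vector inside the left-hand norm in line~\ref{line:local}. Then
\[
e=r+\eta[(F-F_0)(u)-(F-F_0)(x)]+\eta[\tilde G-F(u)]-\eta[G-F(x)].
\]
The first two terms together have norm at most $\frac14\|u-x\|$. By \eqref{eq:V}, both $\|u-x\|^2$ and $V(x)$ are at most $V(u)$. Minkowski's inequality and Lemma~\ref{lem:var} give
\[
\E\|e\|^2\le\Big(\frac14+\frac{2\sqrt{10}}{16}\Big)^2\E V(u)\le\frac12\E V(u).
\]
So the last two terms of \eqref{eq:mid} can be dropped.

The variable $b_k$ is independent of the past, and $4^{-\ell}a_\ell=\alpha_\ell$. Therefore
\[
\E\sum_{\ell=1}^na_\ell\|w_\ell^{k+1}-z^*\|^2=\E\sum_{\ell=1}^n(a_\ell-\alpha_\ell)\|w_\ell^k-z^*\|^2+\alpha\,\E\|u-z^*\|^2 .
\]
Add this identity to the bound on \eqref{eq:exp}, and note that $V(z^*)+\sum_{\ell=1}^n(a_\ell-\alpha_\ell)\|w_\ell^k-z^*\|^2=\Psi^k$.\qed
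\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
The chosen $\eta$ satisfies the conditions of Lemma~\ref{lem:key}. By \eqref{eq:weights}, a stage starts with $\Psi^0\le3\|v^t-z^*\|^2$. Summing the lemma over $k$ and using convexity,
\[
\E\big[\|v^{t+1}-z^*\|^2\mid v^t\big]\le\frac{3\|v^t-z^*\|^2}{2\eta\mu K}\le\frac{\|v^t-z^*\|^2}{2+\eta\mu/\gamma}.
\]
After $T$ stages this gives the required accuracy. The expected load of a stage is at most $1+9\gamma K\le10\gamma K$. The bound on $KT$ follows by substituting $\eta$.\qed
\end{proof}

\begin{remark}\label{rem}
Under \eqref{eq:unif} we have $\|D_m\|\le2\delta\|u-v\|$ for every $m$. With $\delta_p=2\delta$, the bound on $\phi$ then holds without averaging over $m$, and so does the bound on the expected load.

One may also treat $D_m$ as a single coordinate, with absolute value $\|D_m\|$, sign $D_m/\|D_m\|$ and threshold $8^{-\ell}\tau\|u-v\|$. Then all uploads are whole vectors. The same proof applies whenever $M^{-2}\sum_{m,i}\|D_{mi}(u,v)\|^p\le\delta_p^p\|u-v\|^p$. This holds on $\mathcal P(N,\Delta)$ with the value of $\delta_p$ stated after Theorem~\ref{th:lower}.
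\end{remark}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Suppose that protocols of accuracy $\varepsilon$ and load at most $\mathcal C$ exist for infinitely many even $d$, where $\mathcal C>0$ does not depend on $d$. It suffices to bound $\mathcal C$ from below. Limits are taken along these $d$ with all other parameters fixed, and constants in $O(\cdot)$ may depend on those parameters. For random quantities, $o(1)$ means convergence to zero in probability; for bounded ones this implies convergence in mean.

\subsection{The hard problem}

Relabel the devices $2,\dots,N+1$ as $1,\dots,N$ and call them \emph{active}. Let $U_1,\dots,U_N$ be independent and Haar distributed on $SO(d/2)$, and put
\[
J_m=\begin{pmatrix}0&U_m\\-U_m^\top&0\end{pmatrix},\qquad A_m=\Delta J_m .
\]
Then $J_m^\top=J_m^{-1}=-J_m$. Let $e$ be the first basis vector. Define $v_{1,m}=J_me$ and
\begin{equation}\label{eq:chain}
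h_{j,m}=\frac1{\sqrt{N-1}}\sum_{i\ne m}v_{j,i},\qquad v_{j+1,m}=J_mh_{j,m},\qquad q_j=\frac1{\sqrt N}\sum_mv_{j,m}.
\end{equation}

\begin{lemma}\label{lem:orth}
The Gram matrix of $e$ and any fixed finite set of the $v_{j,m}$ tends to the identity in probability.
\end{lemma}
\begin{proof}
Call a sequence of indices reduced if neighbouring indices differ. The vector $v_{j,m}$ is $(N-1)^{-(j-1)/2}$ times the sum of $J_{m_j}\cdots J_{m_1}e$ over the $(N-1)^{j-1}$ reduced sequences with $m_j=m$. The inner product of the unit vectors of two different reduced sequences is $\pm\langle y_0,y_r\rangle$, where $y_0=e$, $y_i=J_{m_i}y_{i-1}$, and $m_1,\dots,m_r$ is a nonempty reduced sequence.

Each $y_{i-1}$ lies in one half of $\R^{d/2}\times\R^{d/2}$, on which $J_{m_i}$ acts as $U_{m_i}$ or $-U_{m_i}^\top$. Reveal $y_1,y_2,\dots$ in order. Since $m_i\ne m_{i-1}$, before step $i$ this map is known only on a subspace of $\mathrm{span}(y_0,\dots,y_{i-2})$, and it is conditionally Haar on the complement. By induction, $y_{i-1}$ is asymptotically orthogonal to that span. So, up to $o(1)$, the vector $y_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2-i$. It is therefore asymptotically orthogonal to $y_0,\dots,y_{i-1}$.\qed
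\end{proof}

For $S=\sum_mJ_m$, the identity $J_m^2=-I$ gives the classical recurrence for non-backtracking walks:
\[
Se=\sqrt Nq_1,\quad Sq_1=\sqrt{N-1}\,q_2-\sqrt Ne,\quad Sq_j=\sqrt{N-1}\,(q_{j+1}-q_{j-1})\ \ (j\ge2).
\]
Put $\lambda=\Delta/M$. Define $\zeta\in(0,1)$ by $\mu=\lambda\sqrt{N-1}\,(1/\zeta-\zeta)$, and let $\nu=\frac12\sqrt{1-\zeta^2}$ and $c_0=\sqrt{1-1/N}$. Give all $M$ devices $b_m=b=\nu(\mu c_0+\lambda\sqrt N\zeta)e$, so that $F(z)=\mu z+\lambda Sz-b$. Let
\[
z^{(i)}=\nu\Big(c_0e+\sum_{j=1}^i(-\zeta)^jq_j\Big).
\]
The recurrence gives $F(z^{(i)})=\nu\lambda\sqrt{N-1}\,(-\zeta)^i(q_{i+1}-\zeta q_i)$. By strong monotonicity and Lemma~\ref{lem:orth}, for each fixed $i$,
\begin{equation}\label{eq:sol}
\|z^*-z^{(i)}\|\le\frac{\lambda\sqrt N}\mu\zeta^i+o(1),\qquad\|z^{(i)}\|\le\frac12+o(1).
\end{equation}
Hence the problem lies in $\mathcal P(N,\Delta)$ with probability $1-o(1)$.

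By Markov's inequality we can fix the random string so that, with probability at least $3/4$ over the matrices, the price is at most $10M\mathcal C$ and
\begin{equation}\label{eq:succ}
\|\hat z-z^*\|^2\le10\varepsilon .
\end{equation}
The inactive devices have fixed operators, so their bits are predictable. Erase these bits; the price does not increase. Also stop the protocol, with output $0$, before its price exceeds $10M\mathcal C$. We obtain a deterministic protocol whose price is always at most $10M\mathcal C$, and which satisfies \eqref{eq:succ} with probability at least $3/4$.

\subsection{Blocks and the known part of a vector}

Let $\theta>0$ be an absolute constant, chosen below. We cut the transcript into blocks. For a given block, let $s_m$ be the string of bits that device $m$ writes in it, and let $\theta_m=\min\{1,|s_m|/d\}$.

An odd-numbered block ends as soon as $\sum_m\theta_m\ge\theta N$ or the protocol stops. For large $d$ it satisfies $\sum_m\theta_m\le2\theta N$. An even-numbered block is the possibly empty remainder of the current message. An odd block and the next even block consist of whole messages, of total price at least $\theta N$ unless the protocol has stopped. So the protocol ends within
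\begin{equation}\label{eq:T}
T=2\lfloor10M\mathcal C/(\theta N)\rfloor+2
\end{equation}
blocks. Let $\Pi_t$ be the transcript of the first $t$ blocks.

From now on, round each $v_{j,m}$ coordinatewise toward zero to a multiple of $1/d$ as soon as it is computed in \eqref{eq:chain}, and keep the same notation. For fixed $j$, all vectors have norm $O(1)$ and change by $O(d^{-1/2})$. Thus Lemma~\ref{lem:orth} and \eqref{eq:sol} remain valid, and each $v_{j,m}$ takes $2^{O(d\log d)}$ values.

Let $\G_{j,t}$ be the partition generated by $\Pi_t$ and all $v_{i,m}$ with $i<j$. It has $2^{O(d^{3/2})}$ atoms. On each atom, $v_{j,m}$ is a function of $J_m$ alone. The inputs that produce a given transcript form a product set. By induction on $j$, so does each atom. Hence $J_1,\dots,J_N$ are conditionally independent given $\G_{j,t}$.

Put $R=\lceil d^{3/4}\rceil$. For a random vector $y$ and a finite partition $\G$, define on each atom
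\[
\kappa(y|\G)=\max_P\E\big[\|Py\|^2\mid\G\big],
\]
where $P$ ranges over orthogonal projections of rank at most $R$. This is the sum of the $R$ largest eigenvalues of $\E[yy^\top|\G]$. It measures how much of $y$ can be located from $\G$. Set
\[
X_{j,t}=\frac1N\sum_m\kappa(v_{j,m}|\G_{j,t}),\qquad\chi_{j,t}=\limsup_{d}\E X_{j,t}.
\]

\begin{lemma}\label{lem:avg}
For $y=h_{j,m}$ and for $y=q_j$ we have $\kappa(y|\G_{j,t})\le4X_{j,t}+o(1)$, with a bounded error term.
\end{lemma}
\begin{proof}
Write $y=|I|^{-1/2}\sum_{i\in I}v_{j,i}$, where $|I|\ge N/2$. In this proof all expectations are conditional on $\G_{j,t}$. Let $\bar v_i=\E v_{j,i}$. By conditional independence,
\begin{align*}
|I|\,\E\|Py\|^2&\le\sum_{i\in I}\E\|Pv_{j,i}\|^2+\Big\|\sum_{i\in I}\bar v_i\Big\|^2\\
&=\sum_{i\in I}\big(\E\|Pv_{j,i}\|^2+\|\bar v_i\|^2\big)+\sum_{i\ne i'\in I}\E\langle v_{j,i},v_{j,i'}\rangle .
\end{align*}
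Both terms in the parentheses are at most $\kappa(v_{j,i}|\G_{j,t})$; for the second, project onto $\bar v_i$. The last sum is $o(1)$ by Lemma~\ref{lem:orth}.\qed
\end{proof}

\subsection{Short messages reveal little}

We use concentration of Haar measure \cite[Theorem 5.17]{Mec}: if $U$ is Haar on $SO(k)$, $k\ge3$, and $f$ is $1$-Lipschitz in the Frobenius norm, then $\Pr(f(U)\ge\E f(U)+x)\le e^{-c'kx^2}$ with an absolute $c'>0$. Hence, for $J=J_m$, a $1$-Lipschitz $f$ and an absolute $c_1>0$,
\begin{equation}\label{eq:conc}
\Pr(f(J)\ge\E f(J)+x)\le e^{-c_1dx^2}.
\end{equation}
Each half of $Jy$ is uniform on a sphere. So, for fixed $y$ and a fixed projection $P$ of rank at most $R$,
\begin{equation}\label{eq:mean}
\E\|PJy\|^2\le4R\|y\|^2/d .
\end{equation}

\begin{lemma}\label{lem:short}
Fix $m$, and write $J=J_m$ and $\omega=(J_i)_{i\ne m}$. Let $\G$ be a partition into $2^{O(d^{3/2})}$ product sets, and let $s=s(J,\omega)$ be a finite binary string. Let a projection $P$ of rank at most $R$ and a vector $y$ of norm $O(1)$ be, on each atom, functions of $(\omega,s)$. Suppose that either $\G$ is trivial, or $\E[yy^\top|\G,J]\preceq\beta I$ with $\beta=O(1/R)$. Then, with an absolute constant $C_0$,
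\[
\E\|PJy\|^2\le C_0\,\E\big[\min\{1,|s|/d\}\,\|y\|^2\big]+o(1).
\]
\end{lemma}
\begin{proof}
Fix an atom $A\times\Omega$ of positive probability. Write $P_s,y_s$ for the given functions of $\omega\in\Omega$, extended by zero to strings that do not occur. Let
\[
\pi_s=\min\Big\{1,\big(2+\sqrt{2/c_1}\big)\sqrt{(|s|+R)/d}\Big\},\qquad\psi(J,\omega)=\sup_s\big(\|P_sJy_s\|-\pi_s\|y_s\|\big)_+ .
\]
Fix $\omega$ and let $J$ have its unconditioned law. By \eqref{eq:conc} and \eqref{eq:mean}, the term of the string $s$ is positive with probability at most $e^{-2(|s|+R)}$. These probabilities sum to at most $2e^{-2R}$. Hence $\E_J\psi^2=O(e^{-2R})$, uniformly in $\omega$ and in the atom.

Note that $\pi_s^2$ is at most an absolute constant times $\min\{1,|s|/d\}+R/d$. If $\G$ is trivial, the claim now follows from $\|PJy\|\le\pi_s\|y\|+\psi$.

Otherwise, let $\|\cdot\|_\Omega$ be the $L^2$ norm for the law of $\omega$ conditioned on $\Omega$. Call a measurable map $\varsigma$ from $\Omega$ to strings \emph{admissible} if $\E[y_\varsigma y_\varsigma^\top\mid\omega\in\Omega]\preceq\beta I$. For every $J$, inside or outside $A$, define
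\[
f(J)=\sup_{\varsigma\text{ admissible}}\big(\|P_\varsigma Jy_\varsigma\|_\Omega-\|\pi_\varsigma y_\varsigma\|_\Omega\big)_+ .
\]
Admissibility gives $\|(J-J')y_\varsigma\|_\Omega^2\le\beta\|J-J'\|_F^2$, so $f$ is $\sqrt\beta$-Lipschitz. Also $f(J)\le\|\psi(J,\cdot)\|_\Omega$, so $\E f=O(e^{-R})$ under the unconditioned law.

Let $f_*$ be the maximum of these functions over all atoms. By \eqref{eq:conc} and a union bound, for every fixed $x>0$,
\[
\Pr\big(f_*(J)\ge O(e^{-R})+x\big)\le2^{O(d^{3/2})}e^{-c_1dx^2/\beta}\to0,
\]
because $d/\beta=\Omega(d^{7/4})$. Since $f_*$ is bounded, $\E f_*^2\to0$.

Given the atom and $J$, the law of $\omega$ is its law conditioned on $\Omega$. By hypothesis, $\varsigma=s(J,\cdot)$ is admissible for almost every $J\in A$. Therefore
\[
\E\big[\|PJy\|^2\mid\G,J\big]\le2\,\E\big[\pi_s^2\|y\|^2\mid\G,J\big]+2f_*(J)^2 .
\]
Taking expectations completes the proof.\qed
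\end{proof}

Choose $\theta=1/(96C_0)$ and put $C_1=12(1+C_0)$. The next lemma says that one block advances the protocol only a bounded number of steps along \eqref{eq:chain}.

\begin{lemma}\label{lem:speed}
For all $j\ge1$ and $0\le t\le T$ we have $\chi_{j,t}\le(4C_1)^t2^{-j}$.
\end{lemma}
\begin{proof}
Fix $j$, $m$ and $t\ge1$. Write $h=h_{j,m}$, $\mathcal A=\G_{j,t-1}$ and $\mathcal B=\G_{j,t}$, with $J$ and $\omega$ as above. Let $P$ attain $\kappa(v_{j+1,m}|\G_{j+1,t})$. Let $P_{\mathcal A}$ project onto $R$ leading eigenvectors of $\E[hh^\top|\mathcal A]$, and put $h'=h-P_{\mathcal A}h$. Let $P_{\mathcal B}$ project onto $R$ leading eigenvectors of $\Sigma=\E[h'h'^\top|\mathcal B]$. Split
\[
h=y_1+y_2+y_3,\qquad y_1=P_{\mathcal A}h,\quad y_2=P_{\mathcal B}h',\quad y_3=h'-y_2 .
\]
Compressing a positive semidefinite matrix by a projection does not increase its eigenvalues. Hence
\[
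\E\big[\|y_1\|^2\mid\mathcal A\big]=\kappa(h|\mathcal A),\qquad\E\big[\|y_2\|^2\mid\mathcal B\big]=\kappa(h'|\mathcal B)\le\kappa(h|\mathcal B).
\]

All these second-moment matrices have trace $O(1)$, so their eigenvalues beyond the first $R$ are at most some $\beta=O(1/R)$. On an atom of $\mathcal A$, the vector $h'$ depends only on $\omega$. On an atom of $\mathcal B$, so do $y_2$ and $y_3$. Conditioning also on $J$ therefore does not change their laws, and
\begin{gather*}
\E[h'h'^\top|\mathcal A,J]\preceq\beta I,\qquad\E[y_3y_3^\top|\mathcal B,J]\preceq\beta I,\\
\E[y_2y_2^\top|\mathcal B,J]=P_{\mathcal B}\Sigma P_{\mathcal B}\preceq\Sigma=\E[h'h'^\top|\mathcal B,J].
\end{gather*}
Averaging the last line given $(\mathcal A,J)$ yields $\E[y_2y_2^\top|\mathcal A,J]\preceq\beta I$.

Refine $\mathcal A$ and $\mathcal B$ by the value of $v_{j,m}$, obtaining $\mathcal A'$ and $\mathcal B'$. On each atom this value is a function of $J$. So the new atoms are product sets, and the bounds conditional on $J$ are unchanged.

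An atom of $\mathcal B'$ and $\omega$ determine all $v_{j,i}$, and hence $(P,y_3)$. An atom of $\mathcal A'$, $\omega$ and the string $s_m$ of block $t$ allow us to replay that block, and hence determine $(P,y_2)$. Apply Lemma~\ref{lem:short} to $y_3$ with $\mathcal B'$ and the empty string, and to $y_2$ with $\mathcal A'$ and $s_m$. Since $v_{j+1,m}=Jh+o(1)$, we get
\begin{equation}\label{eq:step}
\E\kappa(v_{j+1,m}|\G_{j+1,t})\le3\,\E\kappa(h|\mathcal A)+3C_0\,\E[\theta_m\kappa(h|\mathcal B)]+o(1).
\end{equation}

If $t$ is odd, average \eqref{eq:step} over $m$. Lemma~\ref{lem:avg} and $\sum_m\theta_m\le2\theta N$ give $\chi_{j+1,t}\le12\chi_{j,t-1}+24C_0\theta\chi_{j,t}$.

If $t$ is even, the only possible writer of the block is determined by $\Pi_{t-1}$. Where it is not $m$, we have $\theta_m=0$. Where it is $m$, the block depends only on $J$, so $\kappa(h|\mathcal B)=\kappa(h|\mathcal A)$. Thus $\chi_{j+1,t}\le C_1\chi_{j,t-1}$. In both cases
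\[
\chi_{j+1,t}\le C_1\chi_{j,t-1}+\tfrac14\chi_{j,t}.
\]

For $t=0$, the same argument with $\mathcal A=\mathcal B=\G_{j,0}$ and an empty block gives $\chi_{j+1,0}\le12\chi_{j,0}$. By \eqref{eq:mean} we have $\chi_{1,0}=0$, so all $\chi_{j,0}$ vanish. Finally, $\chi_{1,t}\le1$. The claim follows by induction on $j$.\qed
\end{proof}

\subsection{End of the proof}

Let $j_0=\lceil T\log_2(4C_1)\rceil+8$, and fix $j_1\ge j_0$. The vector $w=\hat z-z^{(j_0-1)}$ is $\G_{j,T}$-measurable for every $j\ge j_0$. Let $P_w$ project onto its span. Lemmas~\ref{lem:avg} and~\ref{lem:speed} give
\[
\E\sum_{j=j_0}^{j_1}\|P_wq_j\|^2\le4\sum_{j\ge j_0}(4C_1)^T2^{-j}+o(1)\le\frac1{32}+o(1).
\]
So the random sum is at most $1/4$ with probability at least $7/8-o(1)$.

Put $y=z^{(j_1)}-z^{(j_0-1)}$ and $Z^2=\nu^2\sum_{j=j_0}^{j_1}\zeta^{2j}$. By Lemma~\ref{lem:orth}, $\|y\|=Z+o(1)$. On the event above, the Cauchy--Schwarz inequality gives $\|P_wy\|\le Z/2$, and hence
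\[
\|\hat z-z^{(j_1)}\|=\|w-y\|\ge\|(I-P_w)y\|\ge Z/2-o(1).
\]
As $j_1\to\infty$, we have $Z\to\zeta^{j_0}/2$. Take $j_1$ large but independent of $d$. By \eqref{eq:sol}, we get $\|\hat z-z^*\|\ge\zeta^{j_0}/6$ with probability at least $7/8-o(1)$. This event intersects \eqref{eq:succ}, so $\zeta^{2j_0}\le360\varepsilon$.

The definition of $\zeta$ gives $1/\zeta\le1+\sqrt2M\mu/(\sqrt N\Delta)$. For $\varepsilon\le\varepsilon_0=360^{-2}$ it follows that
\[
j_0\ge\frac{\ln(1/\varepsilon)}{4\sqrt2\,\ln\big(1+M\mu/(\sqrt N\Delta)\big)}.
\]
By \eqref{eq:T}, $j_0$ is at most an absolute constant times $1+M\mathcal C/N$. Hence, with an absolute $c_2>0$,
\begin{equation}\label{eq:almost}
\mathcal C+1\ge c_2\,\frac NM\cdot\frac{\ln(1/\varepsilon)}{\ln\big(1+M\mu/(\sqrt N\Delta)\big)}.
\end{equation}

It remains to bound $\mathcal C$ below by an absolute constant. We use a second random problem from $\mathcal P(N,\Delta)$, in which all $A_m=0$. The device whose operator is public has $b_m=0$. The other $M-1$ devices are active, with $b_m=\frac{\mu M}{2\sqrt{M-1}}J_me$. Using the notation above with $M-1$ in place of $N$, we have $z^*=q_1/2+o(1)$. Pass to a deterministic protocol as before.

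Apply Lemma~\ref{lem:short} with the trivial partition, $y=e$, the projection attaining $\kappa(v_{1,m}|\G_{1,T})$, and the string of all bits of device $m$. Summing over $m$ gives $\E X_{1,T}\le10C_0M\mathcal C/(M-1)+o(1)$. Since $M\ge3$, Lemma~\ref{lem:avg} yields
\[
\E\|P_{\hat z}q_1\|^2\le60C_0\mathcal C+o(1).
\]
On the event \eqref{eq:succ} we have $\|P_{\hat z}q_1\|^2\ge1-40\varepsilon-o(1)$. This event has probability at least $3/4$, so $\mathcal C\ge1/(120C_0)$. Together with \eqref{eq:almost}, this proves Theorem~\ref{th:lower}.\qed

\end{document}
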